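\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\diag}{diag}

\title{Global Optimization from Anonymous Responses:\\ Applications to Non-Convex Decision-Dependent Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
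Wasserstein-robust strategic classification has been made convex by letting only one class of agents manipulate and letting the adversary flip labels in only one direction. We show that for agents with quadratic costs, global optimization to any fixed accuracy takes polynomial time without either restriction. The costs are unknown and vary across agents, and the learner sees a single anonymous response from each agent. For any convex Lipschitz loss, we find an $\eps$-global minimizer of the non-convex robust risk in dimension $d$ with $2^{O(1/\eps^2)}\poly(d)$ responses and time. The exponent in the running time is optimal under Gap-ETH. We then drop convexity of the loss as well. From $\poly(d/\eps)$ responses we construct $d^{O(1/\eps^2)}$ classifiers that reproduce the post-manipulation scores of every classifier to within $\eps$, and this number is optimal. As a consequence, the robust misclassification rate itself has a polynomial-time approximation scheme.
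\end{abstract}

\section{Introduction}

A classifier that is used to make decisions about people changes the data that those people report. Strategic classification \cite{HMPW16} and performative prediction \cite{PZMH20} therefore ask for the classifier that does best \emph{after} the agents respond. The learner rarely knows how they will respond, and has to find out by deploying classifiers. Maheshwari, Chiu, Mazumdar, Sastry and Ratliff \cite{MCM21} added a Wasserstein adversary to guard against a misspecified model. They rewrote the resulting problem, Wasserstein distributionally robust strategic classification (WDRSC), as a convex-concave min-max problem and gave a gradient-free algorithm for it.

That reformulation rests on two restrictions. Following Dong et al.\ \cite{DRS18}, only agents with label $-1$ may manipulate. In addition, the adversary may never change a label from $-1$ to $+1$. Each restriction removes the same source of non-convexity, which is a manipulating agent whose loss falls as its score rises. For example, an agent with label $+1$ who reports the feature $\theta$ to the classifier $\theta\in\R$ contributes the logistic loss $\log(1+e^{-\theta^2})$, which is concave near zero. Yet creditworthy borrowers also polish their applications, and labels can be wrong in both directions. Moreover, the learner ultimately cares about accuracy, which is not convex in any case.

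This paper asks whether the unrestricted problem can be solved \emph{globally} from query access alone. We answer this for quadratic manipulation costs, the model used in the experiments of \cite{MCM21,PZMH20}, and we let every agent have its own unknown cost matrix. Exhaustive search needs $(1/\eps)^{\Theta(d)}$ deployments. Any method that sees only the risk and its derivatives also needs exponentially many queries (Proposition~\ref{prop:needle}).

The reported feature vectors carry more information than the risk does, and we use them in two ways. First, at a bad local minimum of a suitably anchored objective, the responses must be correlated with the direction of the global minimum. A random step shaped by the responses then makes progress at a rate that does not depend on the dimension. Second, one response reveals the \emph{difference} between the scores that an agent would obtain under two classifiers. This lets the learner measure how far apart any two classifiers are without querying anyone twice.

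\paragraph{Contributions.} Features, cost parameters and classifiers are normalized as in Assumption~\ref{ass:main}. None of our upper bounds depends on the number of agents.
\begin{enumerate}[label=\Roman*),leftmargin=*]
\item We give a gradient-free algorithm that solves WDRSC to global accuracy $\eps$ with $2^{O(1/\eps^2)}\poly(d)$ responses and time, for every convex Lipschitz loss (Theorem~\ref{thm:wdrsc}). Both classes may manipulate, and the ambiguity set is the full Wasserstein ball.
\item From one non-adaptive experiment of polynomial size, we construct a list of $d^{O(1/\eps^2)}$ classifiers that is near-optimal for all Lipschitz losses at once, convex or not (Theorem~\ref{thm:cover}). This gives a polynomial-time approximation scheme for the robust misclassification rate at any fixed radius (Theorem~\ref{thm:err}).
\item We prove matching lower bounds on the length of the list and, under Gap-ETH, on the time needed for WDRSC (Theorems~\ref{thm:size} and~\ref{thm:eth}). The latter holds for logistic loss and for agents who satisfy the assumptions of \cite{MCM21}. Two-way label flips alone therefore make the dependence on $1/\eps$ exponential.
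\end{enumerate}
To our knowledge, these are the first global guarantees for these non-convex problems that are polynomial in the dimension.

\section{Related Work}

\paragraph{Strategic Classification and Performative Prediction.}
Dong et al.\ \cite{DRS18} and Miller et al.\ \cite{MPZ21} give conditions under which the decision-dependent risk is convex, and then optimize it from samples. Cyffers et al.\ \cite{CPAC24} prove convexity for linear shifts that make classification harder, and observe that it can fail for shifts in the other direction. Without convexity, Jagadeesan et al.\ \cite{JZM22} give global guarantees that are exponential in a zooming dimension, which can be as large as $d$. Du et al.\ \cite{DXD26} develop a local trust-region method. Anagnostides et al.\ \cite{ACP26} show that even local optimization is PLS-hard in a discrete model of strategic classification.

\paragraph{Distributionally Robust Optimization.}
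The dual formulas that we use go back to Shafieezadeh-Abadeh et al.\ \cite{SMK15}, and hold in the generality we need by \cite{BM19}. The closest work is \cite{MCM21}, whose problem we study. Its convex theory allows non-quadratic costs, for which our guarantees are impossible (Proposition~\ref{prop:needle}). Other robust formulations of performative prediction, and retraining schemes for them, appear in \cite{XS24,JWDH24,WWJ26}.

\paragraph{Optimization with Many Quadratic Forms.}
Barvinok and Rudelson \cite{BR22} give a sufficient condition for a quadratic system to be solvable. Gay et al.\ \cite{GJL26} use a dimension-free bound to place pure-state consistency, a feasibility problem with many quadratic constraints, in QMA. This is the nearest precedent we know for the tractability that we exploit. In these works the quadratic forms are specified by the input, whereas our learner never sees any of them.

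Several of our tools are borrowed. Comparing a second-order critical point with the optimum of a convex lift is the standard analysis of the Burer--Monteiro method \cite{BM03,JBAS10}. There the rank is increased to close the gap, while we must stay at rank one. Guessing a short sequence of updates is familiar from learning halfspaces with a margin \cite{BS00,DKM19}. Small nets for density matrices, and their link to matrix multiplicative weights, are known \cite{Aar07,AK07,BH15}. What we add is the inequality of Proposition~\ref{prop:landscape}, and the construction of nets of actual classifiers from anonymous responses.

\section{Preliminaries}

Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. The learner chooses a classifier in $\Theta:=\{\theta\in\R^d:\|\theta\|\le1\}$, where $d\ge2$.

\begin{assumption}\label{ass:main}
An agent is a triple $(x,A,y)$ drawn from an unknown distribution, with $\|x\|\le1$, $A=A^\top$, $\|A\|\le1$ and $y\in\{\pm1\}$. Its response to $\theta$ and its resulting score are
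\[
b(\theta):=x+A\theta,\qquad s(\theta):=\ip{b(\theta),\theta}.
\]
\end{assumption}

For $A\succ0$, the response maximizes the utility $\ip{x',\theta}-\frac12(x'-x)^\top A^{-1}(x'-x)$ over $x'$. A singular $A$ models immutable features, and $A=0$ models a truthful agent. The components $x$, $A$ and $y$ may be arbitrarily dependent.

In one \emph{query}, the learner deploys some $\theta$ with $\|\theta\|\le2$ and observes $(b(\theta),y)$ for a fresh, independent agent. We write $\mathcal D(\theta)$ for the law of this pair. For a fixed data set, one reshuffled epoch at a fixed $\theta$ reveals $\mathcal D(\theta)$ exactly, so our query bounds also bound the number of epochs. Time counts arithmetic operations. Gaussian sampling, eigendecomposition and evaluation of the loss are treated as polynomial-time primitives.

We compare classifiers by the scores that they give to the same agent, and by their norms:
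\[
\rho(\theta,\theta')^2:=\E\big(s(\theta)-s(\theta')\big)^2+\big(\|\theta\|^2-\|\theta'\|^2\big)^2 .
\]

\begin{definition}[$\eps$-cover]
A set $\mathcal N\subset\Theta$ is an $\eps$-cover if for every $\theta\in\Theta$ there is $\theta'\in\mathcal N$ with $\rho(\theta,\theta')\le\eps$.
\end{definition}

\section{Algorithms and Performance}\label{sec:alg}

\subsection{What a Single Response Reveals}

Because $A$ is symmetric,
\begin{equation}\label{eq:polar}
s(\theta)-s(\theta')=\ip{b(\theta+\theta'),\theta-\theta'},\qquad \nabla s(\theta)=b(2\theta).
\end{equation}
Hence $\rho$ is determined by the observable matrix function $M(\theta):=\E[b(\theta)b(\theta)^\top]$, although it is defined through two responses of one agent. The same is true of the \emph{second moments} $\E[x_ix_j]$, $\E[x_iA_{jk}]$ and $\E[A_{ij}A_{kl}]$.

\begin{lemma}\label{lem:moments}
With probability $0.99$, all second moments can be estimated to within $\xi$ from $\poly(d/\xi)$ responses to the classifiers $0$, $\pm e_j$ and $(e_j+e_k)/2$.
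\end{lemma}

\subsection{Anchored Local Search}

Fix an accuracy $\lambda\in(0,1/4]$. We first minimize $F(\theta):=\E\,\psi(s(\theta))$, where the loss $\psi$ may depend on the agent. The function $F$ is not convex in general.

\begin{assumption}\label{ass:loss}
On $[-6,6]$, each $\psi$ is twice differentiable with $0\le\psi\le1$, $|\psi'|\le1$ and $0\le\psi''\le1$, and $\psi''$ is $(1/\lambda)$-Lipschitz.
\end{assumption}

We enforce the constraint $\theta\in\Theta$ through a fictitious agent. Let $\chi$ vanish on $(-\infty,1]$ and satisfy $\chi''(t)=8\min\{(t-1)_+/\lambda,1\}$, so that $\chi(t)\ge4(t-1-\lambda)_+^2$. Let $\nu$ put mass $1/9$ on the population and mass $8/9$ on an agent with $x=0$, $A=I$ and loss $\chi/8$. Define
\[
f(\theta):=\E_\nu\psi(s(\theta))=\frac{F(\theta)+\chi(\|\theta\|^2)}9,\qquad
Y(\theta):=\E_\nu[\nabla s(\theta)\nabla s(\theta)^\top]=\frac{M(2\theta)+32\,\theta\theta^\top}9 .
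\]
Given an \emph{anchor} $\mu\in\Theta$, we search locally over pairs of classifiers $m\pm z$, using the objective
\[
H_\mu(m,z):=\tfrac12f(m+z)+\tfrac12f(m-z)+200\|m-\mu\|^2+2z^\top Y(\mu)z .
\]
A pair is \emph{$\lambda$-critical} if $\|m\pm z\|\le2$, $\|\nabla H_\mu(m,z)\|\le\lambda$ and $\nabla^2H_\mu(m,z)\succeq-\lambda I$. The following inequality is the main step of the paper.

\begin{proposition}\label{prop:landscape}
Let $(m,z)$ be $\lambda$-critical for $H_\mu$. Let $e:=(m-\mu)/\|m-\mu\|$, with $e:=0$ if $m=\mu$, and let
\begin{equation}\label{eq:K}
K:=200\,ee^\top+Y(m+z)+Y(m-z)+4Y(\mu).
\end{equation}
Then $K\succeq0$, $\tr K\le350$, and for every $\theta^\star\in\Theta$,
\[
\min\{f(m+z),f(m-z)\}\le f(\theta^\star)+9\lambda+(\theta^\star-\mu)^\top K(\theta^\star-\mu).
\]
\end{proposition}

The learner can estimate $K$, and its trace does not grow with $d$. So either the local solution is globally good, or a Gaussian vector with covariance $K$ is noticeably correlated with $\theta^\star-\mu$. In the second case only the sign of the correlation is unknown, and Algorithm~\ref{alg:als} leaves it to chance.

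\begin{algorithm}[h]
\textbf{Input:} $\lambda$. Set $T=\lceil2000/\lambda\rceil$ and $\eta=\sqrt\lambda/500$\;
\For{each of $2^{T+4}$ trials}{
$\mu_0\gets0$\;
\For{$t=0,\dots,T-1$}{
Find a $\lambda$-critical pair $(m,z)$ of $H_{\mu_t}$ by Lemma~\ref{lem:local}, and record $m\pm z$\;
Estimate \eqref{eq:K} by $\hat K_t\succeq0$, with Frobenius error at most $\lambda/d$\;
Draw $g_t\sim N(0,\hat K_t)$ and set $\mu_{t+1}\gets\proj_\Theta(\mu_t+\eta g_t)$\;
}}
\textbf{Output:} the recorded point with the smallest estimated value of $f$.
\caption{Anchored Local Search}\label{alg:als}
\end{algorithm}

\begin{theorem}\label{thm:core}
Let Assumptions~\ref{ass:main} and~\ref{ass:loss} hold. Suppose we are given the second moments and an oracle for $F$ on $\{\|\theta\|\le2\}$, both accurate to $\xi=(\lambda/d)^C$ for a sufficiently large universal constant $C$. Algorithm~\ref{alg:als} uses $2^{O(1/\lambda)}\poly(d)$ oracle calls and time. Its output satisfies $\|\hat\theta\|\le3/2$ and, with probability at least $0.99$,
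\[
F(\hat\theta)+4\big(\|\hat\theta\|^2-1-\lambda\big)_+^2\le\min_{\theta\in\Theta}F(\theta)+126\lambda .
\]
\end{theorem}

\begin{remark}
The logistic loss satisfies Assumption~\ref{ass:loss} after division by a constant. So when both classes manipulate, $2^{O(1/\eps)}\poly(d)$ responses and time yield a classifier of norm $1+O(\sqrt\eps)$ whose logistic risk is within $\eps$ of the best in $\Theta$.
\end{remark}

\subsection{Covering All Classifiers}

Scores become linear after lifting to symmetric matrices of order $D:=d+2$. Put
\[
B:=\begin{pmatrix}0&x^\top/2&0\\x/2&A&0\\0&0&0\end{pmatrix},\qquad
Z(\theta):=\begin{pmatrix}1&\theta^\top&0\\\theta&\theta\theta^\top&0\\0&0&1-\|\theta\|^2\end{pmatrix}.
\]
Then $s(\theta)=\ip{B,Z(\theta)}$ and $\|B\|\le3/2$. For $\theta\in\Theta$, the matrix $Z(\theta)/2$ is positive semidefinite with trace one. The second moments determine the quadratic form $Q(W):=\E\ip{B,W}^2$.

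We cannot sample $B$, but we can sample a Gaussian matrix with nearly the same second moments. Algorithm~\ref{alg:cover} uses such matrices to guess a score for every agent. It then calls Algorithm~\ref{alg:als} to find a classifier that produces those scores, if one exists.

\begin{algorithm}[h]
\textbf{Input:} $\eps$ and an estimate $\hat Q\ge0$ of $Q$. Set $T=\lceil40\log D/\eps^2\rceil$ and $\eta=\eps/8$\;
\For{each of $\lceil2^{T+2}(d\log(3/\eps)+5)\rceil$ trials}{
$L_0\gets0$\;
\For{$t=0,\dots,T-1$}{
$X_t\gets e^{L_t}/\tr e^{L_t}$\;
Run Algorithm~\ref{alg:als} with $\lambda=\eps^2$ on $F(\theta)=Q(Z(\theta)-2X_t)/81$, evaluated through $\hat Q$\;
Add the projection of its output onto $\Theta$ to $\mathcal N$\;
Draw a centered Gaussian symmetric matrix $G_t$ with $\E\ip{G_t,W}^2=\hat Q(W)$ for all $W$, and set $L_{t+1}\gets L_t+\eta G_t$\;
}}
\textbf{Output:} $\mathcal N$.
\caption{Cover Construction}\label{alg:cover}
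\end{algorithm}

\begin{theorem}\label{thm:cover}
Let Assumption~\ref{ass:main} hold and let $\eps\in(0,1)$. From $\poly(d/\eps)$ responses to $O(d^2)$ classifiers fixed in advance, one can compute in time $d^{O(1/\eps^2)}$ a set of $d^{O(1/\eps^2)}$ classifiers that is an $\eps$-cover with probability at least $0.98$.
\end{theorem}

\begin{remark}
The construction uses neither labels nor a loss. If $\ell(s,y)$ is any loss that is $1$-Lipschitz in $s$, with $|\ell(0,y)|\le1$, then $\E\,\ell(s(\theta),y)$ is $1$-Lipschitz with respect to $\rho$. Deploying each member of the cover $O(\eps^{-2}\log|\mathcal N|)$ times therefore finds an $O(\eps)$-global minimizer.
\end{remark}

The results of this section are proved in Appendix~\ref{app:alg}.

\section{Applications to Decision-Dependent DRO}

\subsection{The Unrestricted Ambiguity Set}

Fix $\delta,\kappa>0$ and the transport cost $c\big((x,y),(x',y')\big):=\|x-x'\|+\kappa\mathbf1\{y\ne y'\}$. Let $\mathcal P(\theta)$ contain \emph{all} distributions within transport cost $\delta$ of $\mathcal D(\theta)$. For an upper semicontinuous function $h$ that is integrable under $\mathcal D(\theta)$, strong duality \cite[Theorem 1]{BM19} states that
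\begin{equation}\label{eq:dual}
\sup_{P\in\mathcal P(\theta)}\E_Ph=\inf_{\alpha\ge0}\Big\{\alpha\delta+\E_{w\sim\mathcal D(\theta)}\sup_{w'}\big[h(w')-\alpha c(w,w')\big]\Big\}.
\end{equation}

\subsection{Convex Losses}

\begin{theorem}\label{thm:wdrsc}
Let Assumption~\ref{ass:main} hold. Let $\ell(\cdot,\pm1)$ be convex and nonnegative, with $\ell(0,\pm1)\le1$ and with the larger of their Lipschitz constants equal to $1$. Define
\[
J(\theta):=\sup_{P\in\mathcal P(\theta)}\E_{(x',y')\sim P}\,\ell(\ip{x',\theta},y').
\]
For every $\eps\in(0,1)$, there is an algorithm that uses $2^{O(1/\eps^2)}\poly(d)$ responses and time, uniformly in $\delta$ and $\kappa$, and with probability at least $0.9$ returns $\hat\theta\in\Theta$ with $J(\hat\theta)\le\min_\Theta J+\eps$.
\end{theorem}

The logistic and hinge losses satisfy these conditions.

\subsection{The Robust Misclassification Rate}

Minimizing the misclassification rate of a halfspace to constant accuracy is NP-hard even when nobody manipulates \cite{BS00}. The Wasserstein adversary makes this rate Lipschitz in the normalized scores, so the cover applies.

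\begin{theorem}\label{thm:err}
Let Assumption~\ref{ass:main} hold and let $\eps,\delta\in(0,1)$. For $\theta\ne0$, define
\[
\Err(\theta):=\sup_{P\in\mathcal P(\theta)}P\big(y'\ip{x',\theta}\le0\big).
\]
There is an algorithm that uses $d^{O(1/(\eps\delta)^2)}$ responses and time, and with probability at least $0.9$ returns $\hat\theta\in\Theta\setminus\{0\}$ with $\Err(\hat\theta)\le\inf_{\Theta\setminus\{0\}}\Err+\eps$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:dro}.

\section{Lower Bounds}\label{sec:lower}

The size of the cover in Theorem~\ref{thm:cover} is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:size}
For all sufficiently small $\eps$ and all $d\ge\eps^{-3}$, there is a population with $A\succeq0$ for which every $\eps$-cover has $d^{\Omega(1/\eps^2)}$ elements.
\end{theorem}

For the running time we assume randomized Gap-ETH \cite{Din16,MR17}, in its standard bounded-occurrence form. It asserts that there are constants $\gamma\in(0,1)$ and $\Delta$ for which the following task has no randomized $2^{o(N)}$-time algorithm. The input is a CNF formula on $N$ variables, with three distinct variables per clause and at most $\Delta$ clauses per variable. The task is to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

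\begin{theorem}\label{thm:eth}
Under Gap-ETH, no randomized algorithm finds an $\eps$-minimizer of $J$ over $\Theta$ in time $2^{o(1/\eps^2)}\poly(n,d)$, even when the population is an explicit list of $n$ agents. This holds for the logistic loss with $\delta=1/20$ and $\kappa=1/8$, when agents with label $+1$ are truthful and agents with label $-1$ have diagonal matrices $\frac14I\preceq A\preceq\frac34I$.
\end{theorem}

These agents satisfy the response model of \cite{MCM21}, so the same instances are convex if the adversary may flip labels in only one direction.

Finally, two simple examples show that both the access to responses and some restriction on the costs are needed.

\begin{proposition}\label{prop:needle}
Minimizing $\E\,\ell(s(\theta),y)$ over $\Theta$ to accuracy $1/30$, for a convex $1$-Lipschitz loss, can require $e^{\Omega(d)}$ queries in each of the following settings.
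\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass:main} holds, but a query returns only the population risk and its derivatives at $\theta$.
\item A query returns a response, but costs are general convex $2$-homogeneous functions with smooth conjugates.
\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}

With quadratic costs, robust strategic classification can be solved globally to any fixed accuracy in time polynomial in the dimension, from one response per agent. Convexity of the risk is what allows a polynomial dependence on $1/\eps$, and under Gap-ETH that dependence cannot be recovered without it. Our results concern complexity. We have not optimized the constants, and we do not claim that the algorithms are practical as stated. Two questions remain open. We do not know the optimal number of responses when computation is free. We also do not know whether the exponent in Theorem~\ref{thm:err} is optimal, since Theorem~\ref{thm:size} applies only to methods that cover all classifiers.

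\appendix

\section{Results for the Proofs in Section~\ref{sec:alg}}\label{app:alg}

\subsection{Lemmas for Theorem~\ref{thm:core}}

We repeatedly use the bound $\|\nabla s(\theta)\|\le1+2\|\theta\|$. For $\|\theta\|\le2$, we have $|s(\theta)|\le6$ and $\tr Y(\theta)\le25$.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Each entry of $M$ is a quadratic polynomial in $\theta$. Each of its coefficients is a linear combination, with $O(1)$ terms and $O(1)$ weights, of its values at the listed points. Hoeffding's inequality and a union bound estimate all these values. At $\theta=0$,
\[
M_{ij}=\E[x_ix_j],\quad \partial_kM_{ij}=\E[x_iA_{jk}+x_jA_{ik}],\quad \partial_k\partial_lM_{ij}=\E[A_{ik}A_{jl}+A_{il}A_{jk}].
\]
Since $A$ is symmetric, these relations can be inverted:
\begin{align*}
2\E[x_iA_{jk}]&=\partial_kM_{ij}+\partial_jM_{ik}-\partial_iM_{jk},\\
2\E[A_{ij}A_{kl}]&=\partial_j\partial_lM_{ik}+\partial_j\partial_kM_{il}-\partial_k\partial_lM_{ij}.\qedhere
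\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:landscape}]
Clearly $K\succeq0$ and $\tr K\le200+6\cdot25=350$. All expectations below are under $\nu$, whose losses satisfy $0\le\psi''\le1$. Write
\[
\theta_\pm=m\pm z,\qquad h=m-\mu,\qquad v=\theta^\star-\mu,\qquad u=\theta^\star-m=v-h .
\]
Then $\|m\|,\|z\|\le2$ and $\|u\|\le3$. Let $\bar f(m,z)=\frac12f(\theta_+)+\frac12f(\theta_-)$ and $\bar Y=\frac12Y(\theta_+)+\frac12Y(\theta_-)$.

\emph{Step 1: convexity in the score.} For one agent, put $p=\nabla s(m)$. Since $s$ is quadratic,
\[
s(\theta_\pm)=s(m)\pm\ip{p,z}+z^\top Az,\quad s(\theta^\star)=s(m)+\ip{p,u}+u^\top Au,\quad\nabla s(\theta_\pm)=p\pm2Az .
\]
Define $\bar w$ and $\tilde w$ by $\psi'(s(\theta_\pm))=\bar w\pm\tilde w$. Since $\psi'$ is $1$-Lipschitz, $|\tilde w|\le|\ip{p,z}|$. Averaging the tangent inequalities for $\psi$ at $s(\theta_+)$ and $s(\theta_-)$ gives
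\begin{equation}\label{eq:tangent}
f(\theta^\star)-\bar f\ge\E\big[\bar w\,(\ip{p,u}+u^\top Au-z^\top Az)\big]-\E\big[\tilde w\ip{p,z}\big].
\end{equation}

\emph{Step 2: matching with derivatives.} Differentiating, and using $\psi''\le1$ in the last line,
\begin{align*}
\ip{\nabla_m\bar f,u}&=\E[\bar w\ip{p,u}+2\tilde w\,z^\top Au],\\
\ip{\nabla_z\bar f,z}&=\E[\tilde w\ip{p,z}+2\bar w\,z^\top Az],\\
u^\top(\nabla^2_{zz}\bar f)u&\le2\E[\bar w\,u^\top Au]+u^\top\bar Yu .
\end{align*}
For a function $g$ of $(m,z)$, let $\mathcal Lg:=\ip{\nabla_mg,u}-\frac12\ip{\nabla_zg,z}+\frac12u^\top(\nabla_{zz}^2g)u$, evaluated at the given pair. The three formulas and \eqref{eq:tangent} yield
\[
\mathcal L\bar f\le f(\theta^\star)-\bar f+\E\big[\tilde w\,(\tfrac12\ip{p,z}+2z^\top Au)\big]+\tfrac12u^\top\bar Yu .
\]
Let $V=\E\ip{p,z}^2$. We have $\E\tilde w^2\le V$, and $u^\top\bar Yu=\E[\ip{p,u}^2+(2z^\top Au)^2]$. So the expectation in the last display is at most $\frac12V+\frac12V+\frac12u^\top\bar Yu$, and
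\begin{equation}\label{eq:mid}
\bar f-f(\theta^\star)\le-\mathcal L\bar f+V+u^\top\bar Yu .
\end{equation}

\emph{Step 3: the anchor terms absorb the errors.} Criticality gives $\mathcal LH_\mu\ge-(3+1+\frac92)\lambda\ge-9\lambda$. For the penalty $R=H_\mu-\bar f$,
\[
\mathcal LR=400\ip{h,u}-2z^\top Y(\mu)z+2u^\top Y(\mu)u .
\]
Here $2\ip{h,u}=2\|h\|\ip{e,v}-2\|h\|^2\le\ip{e,v}^2-\|h\|^2$. Also $p=\nabla s(\mu)+2Ah$, so $V\le2z^\top Y(\mu)z+32\|h\|^2$. Substitute these bounds and $-\mathcal L\bar f=-\mathcal LH_\mu+\mathcal LR$ into \eqref{eq:mid}. With $W=\bar Y+2Y(\mu)$, we get
\[
\bar f-f(\theta^\star)\le9\lambda+200\ip{e,v}^2-168\|h\|^2+u^\top Wu .
\]
Since $0\preceq W\preceq75I$, we have $u^\top Wu\le2v^\top Wv+150\|h\|^2$. As $K=200ee^\top+2W$, this proves $\bar f\le f(\theta^\star)+9\lambda+v^\top Kv$.
\end{proof}

The next lemma is the usual combination of gradient steps and negative-curvature steps.

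\begin{lemma}\label{lem:local}
Under the hypotheses of Theorem~\ref{thm:core}, for any $\mu\in\Theta$, one can find a $\lambda$-critical pair of $H_\mu$ with $\|m\pm z\|\le3/2$ using $\poly(d/\lambda)$ oracle calls and time.
\end{lemma}

\begin{proof}
On the convex set $\Omega=\{\|m\pm z\|\le2\}$, the function $H_\mu$ is nonnegative. Its gradient is $L_1$-Lipschitz and its Hessian is $L_2$-Lipschitz there, with $1\le L_1=O(1)$ and $1\le L_2=O(1/\lambda)$.

Start at $(\mu,0)$, where $H_\mu\le1/9$. At any point of $\Omega$ with $H_\mu\le1/9$ we have $\chi(\|m\pm z\|^2)\le2$, and hence $\|m\pm z\|\le3/2$. Every point within distance $1/4$ of such a point lies in $\Omega$. All steps below are shorter than $1/4$ and decrease $H_\mu$, so every query lies in $\Omega$.

We can evaluate $H_\mu$ to accuracy $\xi'=\poly(d)\xi$. Finite differences with spacing $r$ give the entries of the gradient and Hessian with error $O((L_1+L_2)r+\xi'/r^2)$. Take $r$, and then $\xi$, to be sufficiently high powers of $\lambda/d$. This gives an estimated gradient $\hat g$ and a symmetric estimated Hessian $\hat S$, each with error at most $\lambda/4$ in norm. Repeat the following.
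\begin{itemize}
\item If $\|\hat g\|>3\lambda/4$, move a distance $\lambda/(2L_1)$ along $-\hat g$. The directional derivative is at most $-\lambda/2$, so $H_\mu$ falls by at least $\lambda^2/(8L_1)$.
\item Otherwise, suppose $\hat S$ has a unit eigenvector $w$ with eigenvalue below $-3\lambda/4$, and put $a=\lambda/(2L_2)$. The average change of $H_\mu$ over the two steps $\pm aw$ is at most $-\lambda a^2/4+L_2a^3/6=-\lambda a^2/6$. Take the step with the smaller estimated value. For $\xi'\le\lambda a^2/24$, it lowers $H_\mu$ by at least $\lambda a^2/12=\Omega(\lambda^5)$.
\item Otherwise stop. The current pair is $\lambda$-critical.
\end{itemize}
There are $O(\lambda^{-5})$ iterations.
\end{proof}

Both of our algorithms are analyzed by comparing them with a walk whose signs are chosen by someone who knows the target.

\begin{lemma}\label{lem:walk}
Consider a procedure with steps $t=0,\dots,T-1$. Each step ends by drawing an increment from a symmetric distribution determined by the past. Before the draw, the step is declared good or bad. In the \emph{guided} procedure, a fixed rule may reverse each increment after seeing it. Suppose the guided procedure has a potential $\Phi_t\ge0$, with $\Phi_0$ deterministic, whose conditional expectation falls by at least $c>0$ at each bad step. If $T\ge2\Phi_0/c$, then the original procedure has a good step with probability at least $2^{-T-1}$.
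\end{lemma}

\begin{proof}
In the guided procedure, let $N$ be the first good step, or $T$ if there is none. Then $0\le\E\Phi_N\le\Phi_0-c\,\E N$, so $\Pr(N=T)\le1/2$. Now multiply each guided increment, before it is used, by an independent uniform sign. By symmetry, the resulting procedure has the law of the original one. With probability $2^{-T}$ all these signs are positive, and conditionally on this event it has the law of the guided procedure.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

The matrix $\hat K_t$ is obtained by inserting the estimated moments in \eqref{eq:K} and projecting onto the positive semidefinite cone. The projection does not increase the Frobenius error. In particular, $\tr\hat K_t\le351$.

Let $\theta^\star$ minimize $F$ over $\Theta$, and put $v_t=\theta^\star-\mu_t$. Call step $t$ good if $v_t^\top\hat K_tv_t\le\lambda$. Since $\|v_t\|\le2$ and $d\ge2$, a good step has $v_t^\top Kv_t\le3\lambda$. By Proposition~\ref{prop:landscape}, it records a point with $f\le f(\theta^\star)+12\lambda$.

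Guide the walk so that $\ip{g_t,v_t}\ge0$, and let $\Phi_t=\|v_t\|^2$, so that $\Phi_0\le1$. Projection onto $\Theta$ is nonexpansive. At a bad step, the expected change of $\Phi_t$ is therefore at most
\[
-2\eta\,\E|\ip{g_t,v_t}|+\eta^2\tr\hat K_t\le-2\eta\sqrt{2\lambda/\pi}+351\eta^2\le-\lambda/1000 .
\]
By Lemma~\ref{lem:walk}, each trial has a good step with probability at least $2^{-T-1}$, conditionally on the earlier trials. All trials fail with probability at most $e^{-8}$.

The final selection loses at most $2\lambda$, so $f(\hat\theta)\le f(\theta^\star)+14\lambda$. Multiplying by $9$, and using $\chi(\|\theta^\star\|^2)=0$ and the lower bound on $\chi$, gives the stated inequality. The bounds on the norm and on the cost follow from Lemma~\ref{lem:local}.\qed

\subsection{Proof of Theorem~\ref{thm:cover}}

It suffices to build an $O(\eps)$-cover for $\eps\le1/2$. First replace the population by its equal mixture with the agent $x=0$, $A=I$. The second moments of the mixture are known from the original ones, and $\rho(\theta,\theta')^2=2\E(s(\theta)-s(\theta'))^2$ under the mixture. We run Algorithm~\ref{alg:cover} on this population.

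By Lemma~\ref{lem:moments} and projection onto the positive semidefinite cone, with probability $0.99$ we obtain $\hat Q\ge0$ with
\[
|\hat Q(W)-Q(W)|\le\xi\|W\|_F^2\quad\text{for all symmetric }W .
\]
We take $\xi=(\eps/d)^{O(1)}$ to be at most $\eps^2/(8D)$, and small enough for Theorem~\ref{thm:core} with $\lambda=\eps^2$. Condition on this event. No further responses are used.

\emph{Step 1: the Gaussian increments are small.} Let $G$ be distributed as $G_t$. For a unit vector $w$, put $W_i=(e_iw^\top+we_i^\top)/2$. Then $\|W_i\|_F\le1$ and
\[
\E\|Gw\|^2=\sum_{i=1}^D\hat Q(W_i)\le\E\|Bw\|^2+D\xi\le3 .
\]
Write $G=\sum_j\gamma_jS_j$ with fixed symmetric $S_j$ and independent standard Gaussians $\gamma_j$. We have shown that $\sum_jS_j^2\preceq3I$. A consequence of Lieb's concavity theorem \cite[Corollary 3.3 and Lemma 4.3]{Tro12} is that $\E\tr e^{L+\eta G}\le\tr\exp(L+\frac{\eta^2}2\sum_jS_j^2)$ for every symmetric $L$. Hence
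\begin{equation}\label{eq:lieb}
\E\tr e^{L+\eta G}\le e^{3\eta^2/2}\tr e^L .
\end{equation}

\emph{Step 2: the walk passes near any target.} Fix $\theta^\star\in\Theta$ and let $X^\star=Z(\theta^\star)/2$. The potential $\Phi_t=\log\tr e^{L_t}-\ip{L_t,X^\star}$ is nonnegative, and $\Phi_0=\log D$. Its increment is
\[
\Phi_{t+1}-\Phi_t=\varphi(\eta G_t)-\eta\ip{G_t,X^\star-X_t},\qquad\varphi(W):=\log\frac{\tr e^{L_t+W}}{\tr e^{L_t}}-\ip{X_t,W}.
\]
The function $\log\tr\exp$ is convex with gradient $X_t$ at $L_t$, so $\varphi\ge0$. Jensen's inequality and \eqref{eq:lieb} give $\E\varphi(\pm\eta G)\le3\eta^2/2$.

Call step $t$ good if $\hat Q(X^\star-X_t)\le\eps^2$. Guide the walk so that $\ip{G_t,X^\star-X_t}\ge0$. Whichever sign is chosen, the first term of the increment is at most $\varphi(\eta G)+\varphi(-\eta G)$. At a bad step, the expected increment is thus at most
\[
3\eta^2-\eta\eps\sqrt{2/\pi}\le-\eps^2/20 .
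\]
By Lemma~\ref{lem:walk}, a trial has a good step with probability at least $2^{-T-1}$. Since $\|X^\star-X_t\|_F^2\le2$, at such a step
\begin{equation}\label{eq:near}
\E\big(s(\theta^\star)-\ip{B,2X_t}\big)^2=4Q(X^\star-X_t)\le5\eps^2 .
\end{equation}

\emph{Step 3: rounding to a classifier.} The function passed to Algorithm~\ref{alg:als} is $\E\psi(s(\theta))$ for the agent-specific loss $\psi(s)=(s-\ip{B,2X_t})^2/81$. Since $|\ip{B,2X_t}|\le3$, this loss satisfies Assumption~\ref{ass:loss}. Consider the first good step. By Theorem~\ref{thm:core} and \eqref{eq:near}, with probability $0.99$ the output satisfies
\[
\E\big(s(\hat\theta)-\ip{B,2X_t}\big)^2=O(\eps^2),\qquad\|\hat\theta\|^2\le1+O(\eps).
\]
Projecting onto $\Theta$ changes every score by $O(\eps)$. Together with \eqref{eq:near}, this shows that the point added to $\mathcal N$ is within $\rho$-distance $O(\eps)$ of $\theta^\star$.

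\emph{Step 4: all targets at once.} Each trial covers a given $\theta^\star$ with probability at least $2^{-T-2}$. All trials miss it with probability at most $e^{-5}(\eps/3)^d$. Take a union bound over a Euclidean $\eps$-net of $\Theta$ with at most $(3/\eps)^d$ points, and use $\rho(\theta,\theta')\le4\|\theta-\theta'\|$ on $\Theta$. It follows that $\mathcal N$ is an $O(\eps)$-cover with probability at least $1-e^{-5}$. Since $2^T=d^{O(1/\eps^2)}$, the size and time bounds hold.\qed

\section{Robust Strategic Classification}\label{app:dro}

\subsection{Proof of Theorem~\ref{thm:wdrsc}}

It suffices to reach accuracy $O(\eps)$ for $\eps\le1/8$.

\emph{The dual problem.} A convex function on $\R$ with Lipschitz constant $\Lambda$ grows with asymptotic slope $\Lambda$ in at least one direction. So if $\Lambda$ is the Lipschitz constant of $\ell(\cdot,y')$, then $\sup_{x'}[\ell(\ip{x',\theta},y')-\alpha\|x'-b\|]$ equals $\ell(\ip{b,\theta},y')$ when $\alpha\ge\Lambda\|\theta\|$, and $+\infty$ otherwise. By \eqref{eq:dual},
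\begin{equation}\label{eq:J}
J(\theta)=\min_{\alpha\ge\|\theta\|}\big\{\alpha\delta+\E\,\ell_\alpha(s(\theta),y)\big\},\qquad\ell_\alpha(s,y):=\max\{\ell(s,y),\ell(s,-y)-\alpha\kappa\}.
\end{equation}
The function $\ell_\alpha$ is convex and $1$-Lipschitz in $s$, lies in $[0,1+|s|]$, and is nonincreasing in $\alpha$.

Let $(\theta^\star,\alpha^\star)$ be optimal. Since $J(0)\le1$, we have $\alpha^\star\delta\le1$. For $j=1,\dots,\lceil1/\eps\rceil$, put $\alpha_j=j\eps/\delta$ and $r_j=\min\{1,\alpha_j\}$. Some index $j^\star$ has $\alpha^\star\le\alpha_{j^\star}\le\alpha^\star+\eps/\delta$, and then $\|\theta^\star\|\le r_{j^\star}$.

\emph{Smoothing.} Let $\tilde\ell_j(s,y)=\E\,\ell_{\alpha_j}(s+\eps U_1+\eps U_2,y)$, where $U_1,U_2$ are independent and uniform on $[-1,1]$. This function is convex and $1$-Lipschitz, and $\ell_{\alpha_j}\le\tilde\ell_j\le\ell_{\alpha_j}+\eps$. Its second derivative lies in $[0,1/\eps]$ and is $\eps^{-2}$-Lipschitz. Hence $\psi=\eps\tilde\ell_j$ satisfies Assumption~\ref{ass:loss} with $\lambda=\eps^2$.

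Apply Theorem~\ref{thm:core} with this loss to the population $(r_jx,r_j^2A,y)$, whose score at $\omega$ is $s(r_j\omega)$. The objective is $\eps F_j$, where $F_j(\omega):=\E\,\tilde\ell_j(s(r_j\omega),y)$. The second moments come from Lemma~\ref{lem:moments}.

An oracle call is answered by deploying $r_j\omega$ and averaging. If there are at most $N$ calls in total, then $O(\xi^{-2}\log N)$ responses per call make all answers $\xi$-accurate with probability $0.99$. Formally, we apply Theorem~\ref{thm:core} to the oracle that clips each answer to within $\xi$ of the truth. The two runs coincide on this event.

\emph{Feasibility and selection.} Let $\hat\omega_j$ be the output, $t=(\|\hat\omega_j\|^2-1)_+$, and $\omega_j=\proj_\Theta\hat\omega_j$. The projection moves the point by at most $t/2$, and scores are $4$-Lipschitz on the ball of radius $3/2$. So if run $j$ succeeds,
\[
\eps F_j(\omega_j)\le\eps\min_\Theta F_j+126\eps^2+2\eps t-4(t-\eps^2)_+^2\le\eps\min_\Theta F_j+127\eps^2 .
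\]
Put $V_j=\alpha_j\delta+F_j(\omega_j)$. By \eqref{eq:J}, $J(r_j\omega_j)\le V_j$ for every $j$. If run $j^\star$ succeeds, comparison with $\theta^\star/r_{j^\star}\in\Theta$ gives $V_{j^\star}\le J(\theta^\star)+129\eps$. We estimate each $V_j$ to within $\eps$ and return $r_j\omega_j$ for the smallest estimate. Its robust risk is at most $J(\theta^\star)+131\eps$. The total failure probability is below $0.1$, and the total cost is $2^{O(1/\eps^2)}\poly(d)$.\qed

\subsection{Proof of Theorem~\ref{thm:err}}

The cheapest way to make an agent misclassified costs $c_\theta:=\min\{\kappa,(y\,s(\theta))_+/\|\theta\|\}$. The set of misclassified points is closed, so \eqref{eq:dual} gives
\begin{equation}\label{eq:Err}
\Err(\theta)=\min_{0\le\alpha\le1/\delta}\big\{\alpha\delta+\E(1-\alpha c_\theta)_+\big\}.
\end{equation}
The restriction $\alpha\le1/\delta$ is harmless because $\alpha=0$ gives the value $1$. Consequently
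\begin{equation}\label{eq:Errlip}
|\Err(\theta)-\Err(\theta')|\le\frac1\delta\,\E\left|\frac{s(\theta)}{\|\theta\|}-\frac{s(\theta')}{\|\theta'\|}\right|.
\end{equation}
For a unit vector $\omega$, the normalized score of $r\omega$ is $\ip{x,\omega}+r\omega^\top A\omega$. This is the score of $\omega$ in the population $(x,rA,y)$, and it is $1$-Lipschitz in $r$.

Let $\eps'=\eps\delta/20$ and $N=\lceil1/\eps'\rceil$. For each $r\in\{1/N,2/N,\dots,1\}$, build an $\eps'$-cover for the population $(x,rA,y)$ by Theorem~\ref{thm:cover}. For each nonzero element $\omega'$ of that cover, take $r\omega'/\|\omega'\|$ as a candidate.

Fix a classifier $r^\star\omega^\star$, with $\|\omega^\star\|=1$, whose error is within $\eps/4$ of the infimum. Choose a grid value $r$ within $\eps'$ of $r^\star$, and an element $\omega'$ of its cover within $\eps'$ of $\omega^\star$. The norm term in $\rho$ gives $1-\|\omega'\|\le\eps'$, so normalizing $\omega'$ changes each score by at most $3\eps'$. The normalized scores of this candidate and of $r^\star\omega^\star$ therefore differ by at most $5\eps'$ in mean absolute value. By \eqref{eq:Errlip}, the candidate is $\eps/2$-optimal.

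The integrand in \eqref{eq:Err} is a monotone function of $c_\theta$ with values in $[0,1]$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\eps^{-2}\log S)$ responses for each of the $S$ candidates estimate all the expectations to within $\eps/4$, uniformly in $\alpha$, with probability $0.99$. The candidate with the smallest estimated error is then $\eps$-optimal.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:size}}

Let $x=0$, and let $A$ be diagonal with independent entries uniform on $\{0,1\}$. Bounding a second moment by a variance gives $\rho(\theta,\theta')^2\ge\frac14\sum_j(\theta_j^2-\theta_j'^2)^2$.

Let $k=\lfloor1/(17\eps^2)\rfloor$ and $q=\lfloor d/k\rfloor\ge16d^{1/3}$. A Hamming ball of radius $k/2$ in $[q]^k$ has at most $2^kq^{k/2}$ words. So a greedy choice gives at least $(q/4)^{k/2}=d^{\Omega(1/\eps^2)}$ words at pairwise distance at least $k/2$. Encode each word as a unit vector with one entry $k^{-1/2}$ in each of $k$ blocks of $q$ coordinates. Any two of these vectors have $\rho^2\ge1/(4k)>4\eps^2$, so no point is within $\eps$ of both.\qed

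\subsection{Proof of Theorem~\ref{thm:eth}}

\emph{From clauses to equations.} Encode truth values as $\pm1$ and discard unused variables. For each clause, with literals $l_1,l_2,l_3$, introduce two new $\pm1$ variables $v,v'$ and the equation $l_1+l_2+l_3+v+v'=1$. If the clause is satisfied, the equation can be satisfied. Otherwise its two sides differ by at least $2$.

This gives equations $\ip{c_i,\zeta}=1$ in $k=O(N)$ variables $\zeta\in\{\pm1\}^k$. Each $c_i$ has five nonzero entries, all equal to $\pm1$. Each variable occurs in at most $\Delta$ equations, and there are at least $k/5$ equations. In the satisfiable case the system has a solution. In the other case, $\E_i|\ip{c_i,\zeta}-1|\ge2\gamma$ for every $\zeta$, where $i$ is uniform.

\emph{The agents.} Write $\theta=(\theta_0,u)\in\R^{1+k}$, $h=k^{-1/2}$ and $a=\sqrt2/8$. The \emph{margin} of an agent is $m=y\,s(\theta)$.
\begin{itemize}
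\item Half of the agents have $y=+1$ and $A=0$. They are indexed by a uniform equation $i$ and a uniform sign, and $x=ae_0\pm\frac14(-h,c_i)$. Their margins are $a\theta_0\pm t_i$, where $t_i=\frac14(\ip{c_i,u}-h\theta_0)$.
\item The other half have $y=-1$ and $x=-(a+2^{-1/2})e_0$. They are indexed by a uniform sign and by $\sigma$ in a $4$-wise independent family in $\{\pm1\}^k$ of size $\poly(k)$, and
\[
A=\tfrac12I\pm\tfrac14\diag\Big(-h^2\sum_j\sigma_j,\ \sigma_1,\dots,\sigma_k\Big).
\]
Their margins are $a\theta_0+g\mp q_\sigma$, where $g=\theta_0/\sqrt2-\|\theta\|^2/2$ and $q_\sigma=\frac14\sum_j\sigma_j(u_j^2-h^2\theta_0^2)$.
\end{itemize}
All agents have $\|x\|<1$. After duplication, they form a uniform list of $\poly(k)$ agents.

\emph{The objective.} Let $w(m)=\log\cosh(m/2)$. The logistic loss equals $\log2-m/2+w(m)$, and flipping the label adds $m$ to it. Substituting $\tau=\alpha\kappa$ and $\delta/\kappa=2/5$ in \eqref{eq:J} gives
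\[
J(\theta)=\log2+\E\,w(m)+\min_{\tau\ge\|\theta\|/8}\Big\{\tfrac12\E|m-\tau|-\tfrac1{10}\tau\Big\}.
\]
Put $\tau^\star=1/8$ and $J^\star=\log2+w(\tau^\star)-\tau^\star/10$. If $\zeta$ solves the system, then the unit vector $\theta=(1,h\zeta)/\sqrt2$ gives every agent the margin $\tau^\star$. In the satisfiable case, therefore, $\min_\Theta J\le J^\star$.

\emph{A low value forces equal margins.} Fix any $\theta\in\Theta$, let $\tau$ be the minimizer above, and put $E=\E|m-\tau|$. By Jensen's inequality, $2E\ge|a\theta_0-\tau|+|a\theta_0+g-\tau|$. So $g\le2E$ and $\tau\le a\theta_0+2E$. Since $\|\theta\|\le1$, we also have $\theta_0\le2^{-1/2}+\sqrt2g$, which means $a\theta_0\le\tau^\star+g/4$. Together these give $\tau-\tau^\star\le3E$.

Let $\beta=w'(\tau^\star)\in(0,1/32]$. By convexity, $\E\,w(m)\ge w(\tau^\star)+\beta(\tau-\tau^\star)-\beta E$. Thus
\begin{equation}\label{eq:sound}
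J(\theta)-J^\star\ge(\tfrac12-\beta)E-(\tfrac1{10}-\beta)(\tau-\tau^\star)\ge\tfrac1{30}\big(E+|\tau-\tau^\star|\big)\ge\tfrac1{30}S,
\end{equation}
where $S:=\E|m-\tau^\star|$. The middle inequality is immediate if $\tau\le\tau^\star$, and follows from $\tau-\tau^\star\le3E$ otherwise.

\emph{Equal margins give an assignment.} Apply $|p+t|+|p-t|\ge2\max\{|p|,|t|\}$ to the pairs of agents with opposite signs. This gives
\[
a|\theta_0-2^{-1/2}|\le2S,\qquad\E_i|t_i|\le2S,\qquad\E_\sigma|q_\sigma|\le2S .
\]
Suppose $S\le1/100$, so that $\theta_0\ge1/2$. Let $\zeta_j\in\{\pm1\}$ be the sign of $u_j$, and put $r=u-h\theta_0\zeta$. Then $|u_j^2-h^2\theta_0^2|\ge h|r_j|/2$.

For $4$-wise independent signs, the second and fourth moments and H\"older's inequality give $\E|\ip{\sigma,v}|\ge\|v\|/\sqrt3$ for every $v$. Hence $h\|r\|\le16\sqrt3\,S\le28S$, and
\[
\E_i|\ip{c_i,r}|\le\frac{5\Delta}k\|r\|_1\le5\Delta h\|r\|\le140\Delta S .
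\]
Since $h\theta_0(\ip{c_i,\zeta}-1)=4t_i-\ip{c_i,r}$, we obtain $\frac h2\E_i|\ip{c_i,\zeta}-1|\le148\Delta S$. In the unsatisfiable case, this forces $S\ge\gamma h/(148\Delta)$. The same bound holds trivially if $S>1/100$. By \eqref{eq:sound},
\[
\min_\Theta J\ge J^\star+\frac{\gamma}{4440\,\Delta\sqrt k}.
\]

The value $J(\theta)$ can be computed in polynomial time, and rounding the data to $O(\log k)$ bits changes it negligibly. So an $\eps$-minimizer with $\eps=\gamma/(10^4\Delta\sqrt k)$ distinguishes the two cases. Since $1/\eps^2=O(N)$, a running time of $2^{o(1/\eps^2)}\poly(n,d)$ would contradict Gap-ETH.\qed

\subsection{Proof of Proposition~\ref{prop:needle}}

Let $w$ be a uniformly random unit vector. For a fixed unit vector $v$ and $t>0$, we have $\Pr(\ip{w,v}\ge t)\le e^{-dt^2/2}$.

(i) Let $\ell(s,+1)=(1-s/6)_+$. Let $\ell(s,-1)$ equal $s^2$ for $|s|\le\frac12$ and $|s|-\frac14$ otherwise. Put mass $1/7$ on the agent $(w,0,-1)$ and mass $6/7$ on the agent $(0,ww^\top,+1)$. For $\|\theta\|\le2$, the risk is
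\[
\tfrac67-\tfrac17\big(|\ip{w,\theta}|-\tfrac12\big)_+^2 .
\]
Outside the region $|\ip{w,\theta}|\ge\frac12$, it is locally constant and exceeds its minimum over $\Theta$ by $1/28$.

(ii) Let $g^*(\theta)=\frac14\|\theta\|^2+\frac12(\ip{w,\theta}-\|\theta\|/2)_+^2$. This function is $2$-homogeneous and continuously differentiable, and its Hessian lies between $\frac14I$ and $3I$ almost everywhere. It is therefore the conjugate of a convex $2$-homogeneous cost $g$ that is positive away from zero. An agent with $x=0$, $y=+1$ and cost $g$ responds with $\nabla g^*(\theta)$ and receives the score $2g^*(\theta)$. Outside the region $\ip{w,\theta}>\|\theta\|/2$, the response is $\theta/2$ and the score is at most $1/2$ on $\Theta$. At $\theta=w$ the score is $3/4$, which lowers the logistic loss by more than $1/30$.

In both cases, the answer to a query outside the special region does not depend on $w$, and a successful output must lie inside that region. Fix the algorithm's randomness and run it on the answers that do not depend on $w$. Each of its $N$ queries, and its output, lies in the region with probability at most $2e^{-d/32}$. It therefore succeeds with probability at most $2(N+1)e^{-d/32}$.\qed

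\end{document}
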